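# Sequential selection of weak interactions by star search for high-dimensional interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a pairwise interaction model with $p$ covariates, $s$ relevant features and $n$ observations. The consistency theorem of Luo and Chen (2021) for sequential interaction group selection assumes $s^3\ln p=o(n)$, coefficients far above $\sqrt{s\ln p/n}$, and two irrepresentable-type conditions. The best general-purpose selectors need every coefficient to be of order at least $\sqrt{\ln p/n}$. We show that this level is needed only for the total effect of each important covariate. Individual coefficients may be of order $\sqrt{\ln(s/\delta)/n}$, where $\delta$ is the error probability, and no hierarchy is required. We assume sub-Gaussian errors, sparse eigenvalue bounds, and $n$ at least a constant multiple of $s\ln(p/\delta)$. Exhaustive search attains the two levels for every pattern of interactions. A new sequential method attains them in polynomial time when the weak interactions form a graph of bounded density, such as a forest or a planar graph. For independent covariates and normal errors, neither level can be lowered in general by more than a constant factor.

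*Key Words:* feature selection, group search, hierarchy principle, interaction models, minimum signal strength, sequential procedure.

## 1 Introduction

In genetic and medical studies, a few covariates out of very many often act on a response both separately and jointly. A standard model for such data is

$$Y=\beta_0+\sum_{j=1}^p\beta_jX_j+\sum_{j<l}\theta_{jl}X_jX_l+\epsilon. \tag{1}$$

The variables $X_j$ and $X_jX_l$ are called features. The task is to identify, from $n$ observations, the $s$ features with nonzero coefficients.

Luo and Chen (2021) argued that an interaction should not be required to come with its main effects, as the hierarchy principle demands. They proposed sequential interaction group selection (SIGS). Their main theorem asserts its selection consistency under the following conditions.

- A1: $s^3\ln p/n\to0$.
- A2: the covariance matrices of sets of at most $3s$ features have eigenvalues bounded above and away from zero.
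- A3: products of two centered features, and $\epsilon^2$, have bounded exponential moments.
- B1: the smallest nonzero coefficient is of larger order than $\sqrt{s\ln p/n}$.
- B2 and B3: at each step, the population residual is more correlated with some relevant candidate than with every irrelevant one, by a fixed factor.

Condition A3 excludes normal covariates.

Results for general sparse regression already suggest better rates. Under sparse eigenvalue conditions, concave penalties (Zhang, 2010) and forward–backward search (Zhang, 2011) recover coefficients of order $\sqrt{\ln p/n}$. Ndaoud and Tsybakov (2020), Gao and Aragam (2025) and Chen et al. (2026) give optimality results at this level. It cannot be lowered for unstructured supports (Wainwright, 2009).

Gains beyond this level have relied on additional structure. Two-stage methods (Hao et al., 2018) reduce the number of candidate interactions, but they need a hierarchy and detectable main effects. Ye and Yang (2019) found the minimax estimation rates with and without hierarchy, and adapted to them by exhaustive search. Rognon-Vael et al. (2025) weakened the signal condition by using blocks of features supplied by external information. Closest to our result, Liu et al. (2025) obtained a group-level and a coefficient-level condition for regression with disjoint groups. Their coefficient-level condition contains the logarithm of the group size. In model (1), the features involving one covariate form a group of size $p$, and any two groups overlap, so their result does not remove the factor $\ln p$.

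In this article we show that, without any hierarchy, $\ln p$ has to be paid only once for each covariate that appears in the model. Suppose that the errors are sub-Gaussian with variance $\sigma^2$, that sparse eigenvalue bounds hold, and that $n\gtrsim s\ln(p/\delta)$. Then exact selection with probability $1-\delta$ is possible if

$$\text{every nonzero coefficient is}\gtrsim\sigma\sqrt{\frac{\ln(s/\delta)}{n}},\qquad\text{every nonzero total effect is}\gtrsim\sigma\sqrt{\frac{\ln(p/\delta)}{n}}. \tag{2}$$

Here the total effect of $X_j$ is $\tau_j=(\beta_j^2+\sum_{l\ne j}\theta_{jl}^2)^{1/2}$, with $\theta_{lj}=\theta_{jl}$. The first bound does not involve $p$.

Our main theorem concerns a polynomial-time method, sequential star selection (SSS). It attains (2) whenever the interactions below the level $\sigma\sqrt{\ln(p/\delta)/n}$ form a graph of bounded density. It covers denser graphs under an explicit stronger condition. The number $s$ may diverge, the features may be correlated, and nothing like B2 or B3 is assumed.

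Section 2 presents the method and its properties. Section 3 gives lower bounds. The proofs are in the Appendix.

## 2 Sequential selection by star search

We first explain why SIGS has to be modified. We then describe SSS and state its properties.

### 2.1 Issues with the SIGS method

SIGS first selects triples $\{X_j,X_l,X_jX_l\}$ by their multiple correlation with the residual. It then selects single features from the union of the chosen triples. Both stages stop when an extended BIC (EBIC) fails to decrease. If the union has $m$ features, the second stage penalizes a model of size $i$ by

$$i\ln n+2\Big(1-\frac{\ln n}{2\ln m}\Big)\ln\binom mi .$$

We follow the accepted manuscript, and read the binomial coefficients in its EBIC with the logarithm used by Chen and Chen (2008).

This penalty ignores the search that produced the $m$ features. As a result, the consistency theorem does not hold for the algorithm as stated there.

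**Proposition 1.** *Let $p=n^4$, let the covariates be independent and uniform on $\{-1,1\}$, and let $Y=X_1+\epsilon$ with $\epsilon\sim N(0,1)$. The probability that SIGS selects the true model tends to zero.*

All features in this example are bounded and uncorrelated. Hence A1–A3 and B1 hold, and B2 and B3 hold at every step at which a relevant feature is still missing.

There is also a question of power. A covariate may have many weak interactions that are detectable together, although no triple reveals them. This calls for larger groups, chosen from the data.

### 2.2 Star search and the SSS method

Identify a feature with a set $e\subseteq\{1,\dots,p\}$ of size one or two. Write $X_e=\prod_{j\in e}X_j$, and let $\xi_e$ be its coefficient in (1). Let $z_e$ be the centered vector of its observations divided by $\sqrt n$, let $Z$ be the matrix with columns $z_e$, and let $y$ be the centered response vector.

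For a set $A$ of features, let $H_A$ be the projection onto the span of $\{z_e:e\in A\}$, and put

$$r_A=(I-H_A)y,\qquad R(A)=\|r_A\|^2,\qquad V(A)=\bigcup_{e\in A}e.$$

The method has two inputs, an error probability $\delta\le e^{-2}$ and a multiplier $\gamma$. Define

$$a=\ln(p^2/\delta),\qquad \ell(A)=a|V(A)|+|A|\ln(|A|/\delta),\qquad \mathrm{IC}(A)=n\ln R(A)+\gamma\ell(A),$$

with $\ell(\emptyset)=0$. Call $A$ *admissible* if $\gamma\ell(A)\le n$.

**SSS Algorithm**

*One round at $(\lambda,b)$, starting from a set $A$:*

(i) *Growth.* The trial sets for $A$ are of two kinds.

- The sets $A\cup\{e\}$, for all features $e$.
- A star $A^j$ for each $j\notin V(A)$. To form it, start from $A$ and add features from $\{X_j\}\cup\{X_jX_l:l\in V(A)\}$ one at a time, as long as one of them lowers $R$ by more than $2\lambda b$.

Replace $A$ by any trial set $B$ such that

$$R(A)-R(B)>\lambda a\{|V(B)|-|V(A)|\}+\lambda b\{|B|-|A|\}. \tag{3}$$

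Repeat until no trial set satisfies (3).

(ii) *Pruning.* Let $\hat\mu$ be the least squares coefficients of $y$ on $\{z_e:e\in A\}$. Simultaneously delete every $e$ with $\hat\mu_e^2\le\lambda b$ and every $e$ containing a covariate $j$ with $\sum_{e'\ni j}\hat\mu_{e'}^2\le\lambda a$.

*Generation of candidates:* For each $b\in\{a,a/2,a/4,\dots\}$ with $b\ge2$, start a run from $A=\emptyset$ and $\lambda=\|y\|^2$. Repeat the following.

(i) Perform $\lceil\log_2n\rceil$ rounds at $(\lambda,b)$.

(ii) If $A$ is not admissible, end the run. Otherwise record $A$.

(iii) If $n\lambda\le R(A)$, end the run. Otherwise halve $\lambda$.

*Final selection:* Return a set $\hat S$ minimizing IC among the recorded sets and $\emptyset$.

Several ingredients have precedents. Li and Liu (2019) add a covariate together with all its interactions with the selected covariates. Huang et al. (2011) weigh a greedy gain against a code length, and IC is related to the criteria of Chen and Chen (2008) and Ye and Yang (2019). Liu et al. (2025) use two-level thresholding with decreasing thresholds. Like them and Zhang (2011), we compare the iterates with least squares on the true model.

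### 2.3 The theoretical properties of the SSS method

Let $S\neq\emptyset$ be the set of relevant features. Put $s=|S|$, $V=V(S)$, $k=|V|$ and $b_0=\ln(s/\delta)$. The covariates in $V$ are called important. Note that $2\le b_0\le a$ and $\ell(S)=ka+sb_0$.

For $U\subseteq V$, let $S[U]$ be the set of relevant features that meet $U$. Let $E(U)$ be the set of relevant interactions with both parents in $U$. Since a feature has at most two parents,

$$\sum_{j\in U}\tau_j^2\le2\|\xi_{S[U]}\|^2. \tag{4}$$

The conditions on the errors and the design are as follows, with $0<\kappa\le1\le L$.

**C1.** The errors are i.i.d. and independent of the covariates. They have mean zero and variance $\sigma^2>0$, and $\mathrm Ee^{x\epsilon}\le e^{\nu\sigma^2x^2/2}$ for all real $x$.

**C2($t$).** $\|Zv\|^2\ge\kappa\|v\|^2$ whenever $\ell(\operatorname{supp}v)\le t$, and $\|Zv\|^2\le L\|v\|^2$ whenever $\operatorname{supp}v\subseteq S$.

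The following lemma shows that C2 requires no moments of the irrelevant features, and that it covers normal covariates.

**Lemma 1.** *Let the covariate vectors be i.i.d.*

*(i) Let $0<\omega\le1$. Suppose that $P(|\sum_ev_eX_e-c|\ge\omega\|v\|)\ge\omega$ for all real $c$ and all $v$ with $\ell(\operatorname{supp}v)\le t$. If $n\ge C_\omega t$, where $C_\omega$ depends only on $\omega$, then the lower bound in C2($t$) holds with $\kappa=\omega^3/2$, with probability at least $1-\delta$.*

*(ii) Suppose that the relevant features have bounded fourth moments and a covariance matrix of bounded norm, and that $s^2/n\to0$. Then the upper bound holds for a constant $L$, with probability tending to one.*

*(iii) Let $X\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/c_0,c_0]$. Then the probability bound assumed in (i) holds for every $t$. If $n\ge\ell(S)$ and $n\to\infty$, the upper bound in C2 holds with probability tending to one. Both $\omega$ and $L$ depend only on $c_0$.*

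The signal conditions involve a constant $C$ and a set $T$ of relevant interactions. The set $T$ may be chosen freely and is not known to the algorithm.

**C3.** $n\xi_e^2\ge C\sigma^2b_0$ for all $e\in S$.

**C4.** $n\tau_j^2\ge C\sigma^2a$ for all $j\in V$.

**C5.** For every $U\subseteq V$,

$$\|\xi_{S[U]}\|^2\ge C\Big\{\frac{\sigma^2a}{n}\big(|U|+|T\cap E(U)|\big)+\|\xi_{E(U)\setminus T}\|^2\Big\}.$$

Conditions C3 and C4 are the two bounds in (2). Taking $U=\{j\}$ shows that C5 implies C4. In Theorems 1 and 2 and Corollary 1, probabilities are conditional on the covariates.

**Theorem 1.** *Let $\gamma\ge416\nu$. There are constants $K=K(\kappa,L)$ and $C=C(\kappa,L,\nu,\gamma)$ with the following property. Put*

$$\Lambda=(k+|T|)\ln(p^2/\delta)+s\ln(s/\delta).$$

*Assume $n\ge C\Lambda$, C1, C2($K\Lambda$), C3 and C5. Then, with probability at least $1-\delta$, SSS returns $\hat S=S$ after $O\{n^2p^2\ln n\,\ln a\,\ln(2+\|y\|^2/\sigma^2)\}$ least squares fits.*

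Call a relevant interaction *weak* if $n\theta_{jl}^2<2C\sigma^2a$. The weak interactions have *density at most $d$* if, for every $U\subseteq V$, at most $d|U|$ of them lie in $E(U)$. One can take $d=1$ for forests and $d=3$ for planar graphs. The degrees need not be bounded.

**Corollary 1.** *Let the weak interactions have density at most $d$. Assume $n\ge4Csa$, C1, C2($4Ksa$), C3, and $n\tau_j^2\ge4C(1+d)\sigma^2a$ for all $j\in V$. Then $P(\hat S=S)\ge1-\delta$.*

The next corollary specializes to the setting of Luo and Chen (2021).

**Corollary 2.** *Let the covariate vectors be i.i.d., let $p\to\infty$ and take $\delta=1/p$. Assume C1, A3, and A2 for sets of at most $12Ks$ features, where $K$ depends only on the eigenvalue bounds. If $s^2\ln p/n\to0$ and $n\min_{e\in S}\xi_e^2\ge12C\sigma^2\ln p$, then $P(\hat S=S)\to1$.*

If computing time is disregarded, C4 can replace C5 for every pattern of interactions.

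**Theorem 2.** *Let $\gamma\ge416\nu$, and let $C$ be large enough in terms of $\kappa,\nu,\gamma$. Assume $n\ge C\ell(S)$, C1, the lower bound in C2($17\ell(S)$), C3 and C4. Then, with probability at least $1-\delta$, $S$ is the unique minimizer of IC over all admissible sets.*

Some remarks on the conditions are in order.

*An example without main effects.* Take normal covariates as in Lemma 1(iii), with $\ln p\asymp n^{1/3}$, $k\asymp n^{1/2}$, $\delta=1/n$ and $\sigma=1$. Pair off all important covariates but one by interactions of size $C'n^{-1/3}$. Join the remaining covariate to all the others by interactions of size $C'\sqrt{\ln n/n}$. For a large constant $C'$, Corollary 1 gives exact selection. Yet two thirds of the coefficients, including all those of the last covariate, are below $\sqrt{\ln p/n}$ by a power of $n$.

*Sample sizes below $s\ln p$.* Suppose that each interaction can be assigned to one of its parents so that $\beta_j^2$ is at least $2C$ times the sum of the squared coefficients assigned to $j$. Suppose also that $n\tau_j^2\ge4C\sigma^2a$ for $j\in V$. By (4), C5 then holds with $T=\emptyset$, however dense the graph. The sample size condition becomes $n\ge C(ka+sb_0)$. In general, C3 and C5 imply $2n\|\xi\|^2\ge C\sigma^2\Lambda$, so the sample size condition is automatic when $\|\xi\|^2\le\sigma^2/2$.

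*Limitations.* The lower eigenvalue bound is needed on a larger family of sets than in A2. In Corollary 2 the size $3s$ becomes $12Ks$. The constants, including the bound on $\gamma$, are conservative, and no numerical study is reported. We do not know whether C3 and C4 suffice in polynomial time when the weak interactions are dense.

## 3 Necessity of the signal conditions

**Theorem 3.** *Let the covariates be independent with mean zero and variance one, and let $\epsilon\sim N(0,\sigma^2)$. Fix any coefficient vector $\xi$ and any selection procedure.*

*(i) Let $j\in V$ and $J=p-k+1\ge16$. Consider the $J$ models obtained by replacing $X_j$ with $X_{j'}$, where $j'=j$ or $j'\notin V$. If $n\tau_j^2\le\frac12\sigma^2\ln J$, the procedure errs with probability at least $1/2$ in one of them.*

*(ii) Let $e\in S$ and $J=k(k+1)/2-s+1\ge16$. Consider the $J$ models obtained by moving the coefficient $\xi_e$ to a feature $e'\subseteq V$ outside $S\setminus\{e\}$. If $n\xi_e^2\le\frac12\sigma^2\ln J$, the procedure errs with probability at least $1/2$ in one of them.*

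*(iii) If $e\in S$ and $n\xi_e^2<2\sigma^2\ln\{1/(4\delta)\}$, the procedure errs with probability greater than $\delta$, either at $\xi$ or in the model with $\xi_e$ set to zero.*

Thus, when $16\le k\le p/2$ and $s\le k^2/4$, conditions C3 and C4 are optimal up to constants. So are the signal conditions of Corollary 1 for fixed $d$.

## Appendix: Technical proofs

We use the following consequence of Theorem 2.1 of Hsu et al. (2012). If a random vector $w$ satisfies $\mathrm Ee^{v^\top w}\le e^{c\|v\|^2/2}$ for all $v$, and $G$ is positive semidefinite, then

$$P\{w^\top Gw>c(2\operatorname{tr}G+3x\|G\|)\}\le e^{-x},\qquad x>0. \tag{5}$$

### A.1 Preliminaries

Let $\mu$ be the least squares coefficient vector on $S$, extended by zeros. Thus $y=Z\mu+r$, where $r=r_S$ is orthogonal to the relevant columns. Put $\rho=\|r\|^2$. For a set $A$, define

$$M=S\setminus A,\qquad F=A\setminus S,\qquad U=V\setminus V(A),\qquad W=V(A)\setminus V,$$

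$$u=(I-H_A)Z_M\mu_M,\qquad \eta=\|H_{A\cup S}\,r\|,\qquad h=\ln\frac{s+|F|}{\delta},$$

$$g=a|W|+h|F|,\qquad q=a|U|+2b_0|M|.$$

We display the argument $A$ only when needed. Note that $S[U]\subseteq M$ and $q\le2\ell(S)$.

Since $r_A=u+(I-H_A)r$, we have $R(A)=\rho-\eta^2+\|u+(H_{A\cup S}-H_A)r\|^2$. Hence

$$R(A)\ge\rho-\eta^2,\qquad R(A)\ge\rho-2\eta^2+\|u\|^2/2. \tag{6}$$

The upper bound in C2 gives

$$\|u\|^2\le L\|\mu_M\|^2,\qquad R(A)\le\|r+Z_M\mu_M\|^2\le\rho+L\|\mu_M\|^2. \tag{7}$$

Also, $u=Zv$ for a vector $v$ supported on $A\cup S$ with $v_M=\mu_M$. So the lower bound in C2($t$) gives

$$\|u\|^2\ge\kappa\|\mu_M\|^2\quad\text{if }\ell(A\cup S)\le t. \tag{8}$$

The function $\phi(x)=x\ln(x/\delta)$ is convex, and $2\le h\le b_0+|F|/s$. Therefore

$$|F|h\le\phi(s+|F|)-\phi(s)\le|F|(h+1),$$

$$\phi(s+|F|)-\phi(|A|)\le|M|(h+1)\le2b_0|M|+|F|.$$

It follows that

$$\ell(A)\le\ell(A\cup S)\le\ell(S)+2g,\qquad \ell(A)-\ell(S)\ge g/2-q. \tag{9}$$

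**Lemma 2.** *Under the conditions of Theorem 2, the following hold simultaneously with probability at least $1-\delta$:*

$$\eta(A)^2\le13\nu\sigma^2g(A)\quad\text{for all }A, \tag{10}$$

$$\tfrac12\sqrt n|\xi_e|\le|\mu_e|\le\tfrac32\sqrt n|\xi_e|\quad\text{for all }e\in S, \tag{11}$$

$$n\sigma^2/2\le\rho\le2n\sigma^2. \tag{12}$$

*Proof.* Let $\boldsymbol\epsilon$ be the error vector. Then $\eta=\|(H_{S\cup F}-H_S)\boldsymbol\epsilon\|$, and this projection has rank at most $f=|F|$. If $f=0$, (10) is trivial. For $f\ge1$, there are at most

$$p^w(k+w)^{2f}\le p^w\{2(s+f)\}^{2f}$$

sets $F$ with $|W|=w$. Apply (5) with $x=aw+4fh$, for which $2f+3x\le13g$. The probability that (10) fails is at most

$$\sum_{w\ge0}(\delta/p)^w\sum_{f\ge1}\{4\delta^4/(s+f)^2\}^f\le2\delta^4\le\delta/3.$$

Next, $\mu_e-\sqrt n\xi_e=v_e^\top\boldsymbol\epsilon$, where $\|v_e\|^2=[(Z_S^\top Z_S)^{-1}]_{ee}\le1/\kappa$. All these differences have squares at most $6\nu\sigma^2b_0/\kappa$, except with probability $2se^{-3b_0}\le\delta/3$. With C3, this gives (11) when $C\ge24\nu/\kappa$.

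Finally, $\rho$ equals $\|\boldsymbol\epsilon\|^2$ minus the squared norm of a projection of $\boldsymbol\epsilon$ of rank $s+1$. We have $n\ge C\{s+\ln(1/\delta)\}$. For large $C$, Bernstein's inequality gives $3n\sigma^2/4\le\|\boldsymbol\epsilon\|^2\le2n\sigma^2$, and (5) bounds the squared projection by $n\sigma^2/4$. The total failure probability is at most $\delta/3$. This proves (12). ∎

The proofs of Theorems 1 and 2 are deterministic on the event of Lemma 2. We begin with Theorem 2, which is used in the final step of Theorem 1.

### A.2 Proof of Theorem 2

The set $S$ is admissible when $C\ge\gamma$. Let $A\ne S$ be admissible. By (9), $g\le2\ell(A)+2\ell(S)\le4n/\gamma$. By (10) and (12), $2\eta^2\le n\sigma^2/4\le\rho/2$. In particular,

$$R(A)\ge n\sigma^2/4\quad\text{for every admissible }A. \tag{13}$$

By (6), $R(A)/\rho\ge(1-2\eta^2/\rho)\{1+\|u\|^2/(2\rho)\}$. We use $\ln(1-x)\ge-2x$ for $0\le x\le1/2$ and $\ln(1+x)\ge\min(x,1)/2$ for $x\ge0$. With (9), (10) and (12), these give

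$$\mathrm{IC}(A)-\mathrm{IC}(S)\ge-104\nu g+\gamma(g/2-q)+\min\Big\{\frac{\|u\|^2}{8\sigma^2},\frac n2\Big\}\ge\gamma(g/4-q)+\min\Big\{\frac{\|u\|^2}{8\sigma^2},\frac n2\Big\}.$$

This is positive if $g>4q$.

Suppose that $g\le4q$. Then $q>0$, because $A\ne S$. Also $\ell(A\cup S)\le17\ell(S)$, by (9). From (8), (11), C3, C4 and (4),

$$\|u\|^2\ge\frac{\kappa n}4\|\xi_M\|^2\ge\frac{\kappa C\sigma^2}{4}\max\{b_0|M|,\,a|U|/2\}\ge\frac{\kappa C\sigma^2q}{16}.$$

Moreover $n/2\ge Cq/4$. So the minimum above exceeds $\gamma q$ when $C>128\gamma/\kappa$. ∎

### A.3 Proof of Theorem 1

Define

$$c_1=32L/\kappa^2,\qquad c_2=25Lc_1/\kappa,\qquad K_0=8c_2,\qquad K_1=2LK_0,$$

$$c_3=2+\ln(4K_1+4),\qquad K=1+2c_3K_1,\qquad \lambda_*=104c_2c_3L\nu\sigma^2.$$

Since $K\ge17$ and C5 implies C4, Lemma 2 and Theorem 2 apply. To prove $\hat S=S$, it therefore suffices to show that $S$ is recorded.

Consider the run with $b_0\le b<2b_0$. At level $\lambda$, put

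$$\Psi(A)=\lambda(a|W|+b|F|),\qquad \Phi(A)=\|\mu_M\|^2+\Psi(A),$$

$$\Omega(A)=\lambda\{b|M|+a|U|+a|T\cap E(U)|\}.$$

Thus $\Psi$ is the price of what has been wrongly selected, and $\Omega$ prices what is missing.

Suppose that $\lambda\ge\lambda_*$ and $|W|\le4K_1s+2$. Then $s+|F|\le(k+|W|)^2\le(4K_1+4)^2s^2$, so $h\le c_3b$. With (10), this yields

$$\lambda g\le c_3\Psi,\qquad \eta^2\le\Psi/(8c_2L). \tag{14}$$

Since $\Lambda\le4sa$, relations (9) and (14) show that

$$\Psi(A)\le K_1\lambda\Lambda\quad\Longrightarrow\quad|W|\le4K_1s\ \text{ and }\ \ell(A\cup S)\le K\Lambda. \tag{15}$$

**Lemma 3.** *Let $\lambda\ge\lambda_*$ and $D\ge0$. Suppose that*

$$\Omega(A)\le\|\mu_{M(A)}\|^2/(2c_1)+D\quad\text{for all }A. \tag{16}$$

*If a round starts from $A_0$ with $\Phi(A_0)\le K_0\lambda\Lambda$, it ends at a set $A'$ with*

$$\Phi(A')\le c_2D+\Phi(A_0)/4.$$

*Proof. Step 1: growth adds few irrelevant features.* We show by induction that every set $B$ accepted during growth satisfies

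$$\Psi(B)\le2L\Phi(A_0)\le K_1\lambda\Lambda. \tag{17}$$

The set $A_0$ satisfies (17). An accepted step adds at most two covariates. So, by (15) for the preceding set, (14) applies to $B$. Summing (3) over the accepted steps and using (6) and (7), we obtain

$$\Psi(B)\le\Psi(A_0)+R(A_0)-R(B)\le L\Phi(A_0)+\eta(B)^2\le L\Phi(A_0)+\Psi(B)/2.$$

This proves (17).

From now on, let $A$ be the set at which growth stops. By (14), (15) and (17),

$$\eta^2\le\Phi(A_0)/(4c_2),\qquad \ell(A\cup S)\le K\Lambda. \tag{18}$$

*Step 2: little signal is missing when growth stops.* For $e\in S$ we have $\|z_e\|^2\le L$. Hence, for any set $B$,

$$\langle r_B,z_e\rangle^2\le L\{R(B)-R(B\cup\{e\})\}. \tag{19}$$

Partition $M$ into $E(U)$ and the sets

$$M_0=\{e\in M:e\subseteq V(A)\},\qquad M_j=\{e\in M:e\setminus V(A)=\{j\}\},\quad j\in U.$$

No single feature satisfies (3), and $b\le a$. By (19),

$$|\langle r_A,z_e\rangle|\le\sqrt{L\lambda b}\ \ (e\in M_0),\qquad |\langle r_A,z_e\rangle|\le\sqrt{3L\lambda a}\ \ (e\in E(U)). \tag{20}$$

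For $j\in U$, put $G_j=R(A)-R(A^j)=\|r_A-r_{A^j}\|^2$. The star $A^j$ fails (3), and each feature added to it lowered $R$ by more than $2\lambda b$. Thus

$$G_j\le\lambda a+\lambda b|A^j\setminus A|\le\lambda a+G_j/2,$$

and so $G_j\le2\lambda a$. The stopping rule for the star and (19) give $|\langle r_{A^j},z_e\rangle|\le\sqrt{2L\lambda b}$ for $e\in M_j$. Writing $r_A=r_{A^j}+(r_A-r_{A^j})$, we obtain

$$\langle r_A,Z_{M_j}\mu_{M_j}\rangle\le\sqrt{2L\lambda b}\,\|\mu_{M_j}\|_1+\sqrt{2L\lambda a}\,\|\mu_{M_j}\|. \tag{21}$$

The large price $\lambda a$ enters (21) only once for the whole star.

Let $N=E(U)\setminus T$ and $Q=M\setminus N$. By (20), (21) and the Cauchy–Schwarz inequality,

$$\langle r_A,Z_Q\mu_Q\rangle\le\sqrt L\,\|\mu_M\|\Big\{\sqrt{2\lambda b|M|}+\sqrt{2\lambda a|U|}+\sqrt{3\lambda a|T\cap E(U)|}\Big\}\le\sqrt{7L\Omega}\,\|\mu_M\|.$$

Now $u=r_A-r+H_Ar$, where $r$ is orthogonal to $Z_Q\mu_Q$ and $\|H_Ar\|\le\eta$. By (7), (8) and (18),

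$$\kappa\|\mu_M\|^2\le\|u\|^2=\langle u,Z_Q\mu_Q\rangle+\langle u,Z_N\mu_N\rangle\le\Big\{\sqrt{7L\Omega}+\sqrt L\,\eta+L\|\mu_N\|\Big\}\|\mu_M\|.$$

By C5 and (11), $\|\mu_N\|^2\le9\|\mu_M\|^2/C$. For $C\ge36L^2/\kappa^2$, the last term in braces is therefore at most $\kappa\|\mu_M\|/2$. The first two terms sum to at most $\sqrt{8L(\Omega+\eta^2)}$. Hence $\|\mu_M\|^2\le c_1(\Omega+\eta^2)$, and (16) gives

$$\|\mu_M\|^2\le2c_1(D+\eta^2). \tag{22}$$

*Step 3: pruning.* Extend $\hat\mu$ by zeros and put $\Delta=\hat\mu-\mu$. Then $Z\Delta=H_Ar-u$, and these two vectors are orthogonal. By C2, (7), (18) and (22),

$$\kappa\|\Delta\|^2\le\eta^2+L\|\mu_M\|^2\le3Lc_1(D+\eta^2). \tag{23}$$

Use primes for the quantities attached to the pruned set $A'$. Each $e\in F'$ has $\Delta_e^2>\lambda b$, and each $j\in W'$ has $\sum_{e\ni j}\Delta_e^2>\lambda a$. Hence $\Psi(A')\le3\|\Delta\|^2$.

Each $e\in M'$ either has $\hat\mu_e^2\le\lambda b$, or contains a covariate $j$ with $\sum_{e'\ni j}\hat\mu_{e'}^2\le\lambda a$. Any such $j$ belongs to $U'$. Thus $\|\hat\mu_{M'}\|^2\le\Omega(A')$. By (16),

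$$\|\mu_{M'}\|^2\le2\Omega(A')+2\|\Delta\|^2\le\tfrac12\|\mu_{M'}\|^2+2D+2\|\Delta\|^2.$$

Combining these bounds with (23) gives $\Phi(A')\le4D+7\|\Delta\|^2\le c_2(D+\eta^2)$. The lemma now follows from (18). ∎

*The run reaches the level $\lambda_*$.* The first level satisfies $\lambda=\|y\|^2\ge\rho\ge\lambda_*$ for large $C$. At that level,

$$\Phi(\emptyset)=\|\mu\|^2\le\|y\|^2/\kappa\le K_0\lambda\Lambda.$$

Condition (16) always holds with $D=2\lambda\Lambda$. By Lemma 3, at any level $\lambda\ge\lambda_*$, a round that starts with $\Phi\le K_0\lambda\Lambda$ ends with $\Phi\le K_0\lambda\Lambda/2$. Halving $\lambda$ does not increase $\Phi$. So the bound $\Phi\le K_0\lambda\Lambda$ persists through all levels $\lambda\ge\lambda_*$.

The run does not end at any of these levels. Indeed, for large $C$, (15) gives $\ell(A)\le K\Lambda\le n/\gamma$, while (7) and (12) give

$$R(A)\le2n\sigma^2+LK_0\lambda\Lambda<n\lambda.$$

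*The run finds $S$.* Consider the level $\lambda\in[\lambda_*,2\lambda_*)$. For every $A$, conditions C3 and C5 and relation (11) give

$$\Omega(A)\le\frac{6\lambda_*n\|\xi_M\|^2}{C\sigma^2}\le\frac{24\lambda_*}{C\sigma^2}\|\mu_M\|^2.$$

So (16) holds with $D=0$ once $C\ge48c_1\lambda_*/\sigma^2$. Each round then divides $\Phi$ by at least four. After $\lceil\log_2n\rceil$ rounds,

$$\lambda b(|F|+|M|)\le\Psi+\Omega\le\Phi\le K_0\lambda\Lambda/n^2<\lambda.$$

Hence $A=S$, and $S$ is recorded.

*Computing time.* Every added feature lowers $R$ and therefore raises the rank. Thus the selected columns are linearly independent, and a growth phase or a star has at most $n$ additions. A round needs $O(n^2p^2)$ fits. By (13), every run ends at the latest at the first level with $\lambda\le\sigma^2/4$. There are at most $\log_2a$ runs. This gives the stated bound. ∎

### A.4 Proofs of the corollaries

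For Corollary 1, let $T$ consist of all relevant interactions, so that $\Lambda\le4sa$. The interactions in $E(U)$ that are not weak contribute at most $\frac12\|\xi_{S[U]}\|^2$ to the right side of C5. The remaining terms contribute at most

$$C\sigma^2a(1+d)|U|/n\le\tfrac14\sum_{j\in U}\tau_j^2\le\tfrac12\|\xi_{S[U]}\|^2.$$

So C5 holds and Theorem 1 applies.

For Corollary 2, we have $a=3\ln p$ and $\ell(A)\ge|A|\ln p$. Hence C2($4Ksa$) involves only sets of at most $12Ks$ features. By A3 and Bernstein's inequality, the sample covariances of all features have a uniform error $O_P(\sqrt{\ln p/n})$. On these sets the error in operator norm is therefore $O_P(s\sqrt{\ln p/n})=o_P(1)$. So C2 holds with probability tending to one, with $\kappa$ and $L$ determined by the bounds in A2. Now apply Corollary 1 with $d=0$. ∎

### A.5 Proof of Lemma 1

(i) We use the small-ball argument of Koltchinskii and Mendelson (2015). Fix a nonempty $A$ with $\ell(A)\le t$. The sets $\{x\in\mathbb R^A:|v^\top x-c|\ge\omega\|v\|\}$ are unions of two half-spaces, so they form a class of VC dimension $O(|A|)$.

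By the VC law of large numbers (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality, their empirical and true probabilities differ uniformly by at most $c'\sqrt{\{|A|+4\ell(A)\}/n}$, except with probability $e^{-4\ell(A)}$. Here $c'$ is an absolute constant. The difference is at most $\omega/2$ when $C_\omega$ is large. Taking $c$ to be the sample mean gives $\|Zv\|^2\ge\omega^3\|v\|^2/2$. Finally, counting as in Lemma 2,

$$\sum_{A\ne\emptyset}e^{-4\ell(A)}\le\sum_{w\ge1}\delta^w\sum_{f\ge1}(4\delta^4)^f\le\delta.$$

(ii) Let $w_i$ be the $i$th observation of $(X_e-\mathrm EX_e)_{e\in S}$, let $\Gamma$ be its covariance matrix, and put $\hat\Gamma=n^{-1}\sum_iw_iw_i^\top$. Then $Z_S^\top Z_S\preceq\hat\Gamma$ and $\mathrm E\|\hat\Gamma-\Gamma\|_F^2=O(s^2/n)\to0$.

(iii) Write $\sum_ev_eX_e=v_1^\top X+X^\top\Theta X$, where $\Theta$ is symmetric with zero diagonal. Its variance is $v_1^\top\Sigma v_1+2\operatorname{tr}(\Theta\Sigma\Theta\Sigma)$. Since $\|v\|^2=\|v_1\|^2+2\|\Theta\|_F^2$, the variance lies between $c_0^{-2}\|v\|^2$ and $c_0^2\|v\|^2$.

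Gaussian hypercontractivity gives $\mathrm E\zeta^4\le81(\mathrm E\zeta^2)^2$ for every polynomial $\zeta$ of degree at most two in $X$. The Paley–Zygmund inequality then gives the bound in (i) with $\omega=\min\{1/(2c_0),1/144\}$.

For the upper bound, (ii) covers $s\le n^{1/3}$. Let $s>n^{1/3}$. Since $n\ge2s$ and the fourth moment inequality holds, Theorem 1 of Tikhomirov (2018) gives

$$\|\hat\Gamma\|\le c''\|\Gamma\|\Big(1+n^{-1}\max_iw_i^\top\Gamma^{-1}w_i\Big)$$

with probability at least $1-1/s$, where $c''$ is an absolute constant. It remains to bound $\max_i\|w_i\|^2$ by a constant multiple of $n$.

Assign each relevant main effect to its covariate. Assign each relevant interaction to a parent of smallest degree in the interaction graph. The resulting counts $d_l$ satisfy $\sum_ld_l=s$ and $d_l\le1+\sqrt{2s}$, and

$$\sum_{e\in S}X_e^2\le\Big(1+\max_{j\in V}X_j^2\Big)\sum_ld_lX_l^2.$$

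With probability tending to one, the first factor is $O(\ln n)$ for all observations. By (5) with $x=2\ln n$, the second is $O(s+\sqrt s\ln n)=O(s)$ for all observations. Since $s\ln n\le3s\ln s\le3n$ and $\sum_{e\in S}(\mathrm EX_e)^2\le c_0^2s$, the claim follows. ∎

### A.6 Proof of Theorem 3

The features are orthonormal in the population. So the Kullback–Leibler divergence between the laws of the data at $\xi$ and $\xi'$ is $n\|\xi-\xi'\|^2/(2\sigma^2)$.

In (i) and (ii), the $J$ models have distinct supports. Each has divergence at most $\frac14\ln J$ from the common model in which the moved features are deleted. By Fano's inequality, the average error probability is at least

$$1-\frac{\frac14\ln J+\ln2}{\ln J}\ge\frac12.$$

In (iii), the two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the larger of the two error probabilities is at least $\frac14\exp\{-n\xi_e^2/(2\sigma^2)\}>\delta$. ∎

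### A.7 Proof of Proposition 1

By Hoeffding's inequality, $\langle z_e,z_{e'}\rangle=\mathbf 1\{e=e'\}+o_P(1)$ uniformly over features. Also $\max_e|\langle z_e,\boldsymbol\epsilon\rangle|=O_P(\sqrt{\ln p})$. Hence, with probability tending to one, the first triple chosen is $\{X_1,X_j,X_1X_j\}$. The index $j$ maximizes the squared projection of $r$ onto the triple, where $r$ is the residual after fitting $X_1$.

Given the covariates, the variables $\langle z_{\{l\}},r\rangle$, $l\ge2$, are jointly normal, with variances $1+o_P(1)$ and correlations $o_P(1)$ uniformly. By Slepian's comparison with an equicorrelated vector, their largest square is at least $\{2-o_P(1)\}\ln p$. The squared projection onto the chosen triple is therefore at least this large. Since $r$ is orthogonal to $z_{\{1\}}$, one of $X_j$ and $X_1X_j$ satisfies

$$\langle z_e,r\rangle^2/\|z_e\|^2\ge\{1-o_P(1)\}\ln p.$$

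To return the true model, SIGS must accept the first triple, take $X_1$ first in its second stage, and then stop. At that point the residual sum of squares is $n\{1+o_P(1)\}$. So the most correlated remaining feature lowers the likelihood term of the EBIC by at least $\{4-o_P(1)\}\ln n$.

Each triple accepted in the first stage raises the penalty, so it must lower the residual sum of squares and raise the rank. Hence $3\le m\le3n$. Adding a second feature thus raises the second-stage penalty by at most

$$\ln n+2\ln\{(m-1)/2\}\le3\ln n+1.$$

With probability tending to one, SIGS therefore does not stop at the true model. ∎
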